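\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Stable meshes for histopolation with doubling weights via an M-matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine on which partitions of $[-1,1]$ into $N$ cells a polynomial of degree less than $N$ can be recovered from its weighted cell averages with a stability constant independent of $N$. In the first part we show that, for every weight and every partition, the histopolation matrix is, up to diagonal factors, the product of an M-matrix and an interpolation matrix. The interpolation nodes are the zeros of the monic polynomial $Q$ of degree $N$ whose cell averages vanish. In the second part we assume that the averaging weight $\omega$ and the weight $u$ of the norm are doubling, and that $1<p<\infty$. We prove that histopolation is uniformly stable in $L^p(u)$ if and only if the cell means of $|Q|^pu$ satisfy a uniform Muckenhoupt $A_p$ condition. Nothing is assumed about the partitions. We deduce that stable partitions exist for all such $\omega$, $u$ and $p$, and that every doubling weight admits partitions with Lebesgue constant $O(\log N)$. For $p=2$ and $u=\omega$, a stable partition is given by the zeros of the weighted primitive of the $N$-th orthogonal polynomial. For Jacobi weights we express the criterion through the mesh points alone.
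\end{abstract}

\section{Introduction}

Polynomial histopolation recovers a function from its averages over the cells of a mesh. If $N$ cells partition $[-1,1]$, their averages with respect to a positive weight $\omega$ determine exactly one polynomial of degree less than $N$ \cite[Th.~2.3]{GNS1}. The reconstruction is stable when the data also control the size of this polynomial, uniformly in $N$. The basic questions are then which meshes are stable, and whether a given weight has any stable meshes.

Guessab, Nudo and Serra-Capizzano \cite{GNS1} studied the histopolation matrices of Jacobi weights. They proved upper bounds on arbitrary meshes, and they asked for inverse inequalities and for an extension to other families of orthogonal polynomials. In \cite{GNS3} they found the limiting singular value distribution on smoothly mapped meshes. Among those, only the cosine mesh has a symbol which is nonzero almost everywhere. A limiting distribution, however, gives no lower bound for the smallest singular value.

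The stability results known to us concern special configurations. For the constant weight, Chebyshev cells are treated in \cite{BE,BS}, and $L^2$ stability on Gauss--Lobatto cells is a basic tool in low-order preconditioning \cite[Prop.~2]{PKD}. For some Chebyshev weights, discrete orthogonality gives the singular values exactly \cite{GNS2}. For band-limited functions sampled at the critical rate, there are sufficient conditions for averages over short windows \cite[Sec.~4]{FK}.

Here we answer both questions for all doubling weights. This class contains the Jacobi and generalized Jacobi weights and all Muckenhoupt weights. Let $s_1,\dots,s_N$ be the cells, let $\mu_k(f)$ be the $\omega$-average of $f$ on $s_k$, and let $Q$ be the monic polynomial of degree $N$ with $\mu_k(Q)=0$ for all $k$. For doubling weights $\omega,u$ and $1<p<\infty$, Theorem~\ref{thm:main} shows that the inverse inequality
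\[
\int_{-1}^1|P|^pu\,dx\le C\sum_{k=1}^N|\mu_k(P)|^p\int_{s_k}u\,dx,\qquad \deg P<N,
\]
holds uniformly along a sequence of meshes if and only if the step functions
\[
v=\frac1{|s_k|}\int_{s_k}|Q|^pu\,dx\quad\text{on } s_k
\]
are uniformly $A_p$ weights. Meshes with this property always exist. When $p=2$ and $u=\omega$, one can take the zeros of $\int_{-1}^x\varphi_N\omega\,dt$, where $\varphi_N$ is the $N$-th orthonormal polynomial. On this mesh the histopolation matrix, in the orthonormal basis and with normalized cell functionals, has condition number bounded in terms of the doubling constant only. For Jacobi weights with $\alpha,\beta>-1/2$, we obtain a necessary and sufficient condition on the mesh for the Gram matrix inequality of \cite{GNS1} to be reversible.

For point samples, criteria of Muckenhoupt type go back to Pavlov \cite{Pav}, Lyubarskii and Seip \cite{LS}, and Chui and Zhong \cite{CZ}. Our treatment of Lagrange interpolation follows their use of the Hilbert transform. The new step is the passage from points to averages, which is not a small perturbation because the cells fill the interval. We prove that the matrix relating the two kinds of data is, after diagonal scaling, an M-matrix with an explicit positive supersolution. Its sign pattern gives the necessity of the $A_p$ condition, and a uniform spectral gap gives the sufficiency.

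Section~\ref{sec2} contains the factorization, for arbitrary weights. Section~\ref{sec3} collects the tools on doubling and Muckenhoupt weights. The characterization is proved in Section~\ref{sec4}. Stable meshes are constructed in Section~\ref{sec5}, where we also treat the Jacobi case, and Section~\ref{sec6} lists some remaining questions.

\section{Weighted histopolation and its exact factorization}\label{sec2}

\subsection{The weighted histopolation problem}

A weight is a function $\omega\in L^1(-1,1)$ which is positive a.e., and we write $\omega(E)=\int_E\omega\,dx$. Let $N\ge2$. A mesh $X_N$ is a set of points $-1=x_0<\dots<x_N=1$, with cells $s_k=[x_{k-1},x_k]$ of length $h_k$. We denote by $\mu_k$ the probability measure $\omega\,dx/\omega(s_k)$ on $s_k$, and we set
\[
\mu_k(f)=\int f\,d\mu_k,\qquad \bmu(f)=[\mu_1(f),\dots,\mu_N(f)]^\top .
\]
A vector $y\in\mathbb R^N$ is always identified with the step function equal to $y_k$ on $s_k$. Thus, for a weight $u$,
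\[
\|f\|_{p,u}^p=\int_{-1}^1|f|^pu\,dx,\qquad \|y\|_{p,u}^p=\sum_{k=1}^Nu(s_k)|y_k|^p .
\]
Absolute values and the relation $\le$ are understood entrywise for vectors and matrices.

\begin{lemma}\label{lem:Q}
The map $\bmu:\mathbb P_{N-1}\to\mathbb R^N$ is bijective, and there is a unique monic polynomial $Q$ of degree $N$ with $\bmu(Q)=0$. It has exactly one zero $\xi_k$ in the interior of each cell $s_k$.
\end{lemma}

\begin{proof}
A nonzero polynomial with zero average on $s_k$ changes sign in the interior of $s_k$. Hence $\bmu$ is injective on $\mathbb P_{N-1}$, as in \cite[Th.~2.3]{GNS1}. We obtain $Q$ by subtracting from $x^N$ its histopolant, and the same observation locates its $N$ zeros.
\end{proof}

In the language of \cite{NS}, $Q$ is a multiple orthogonal polynomial of Angelesco type with multi-index $(1,\dots,1)$. We introduce
\[
\ell_j(x)=\frac{Q(x)}{Q'(\xi_j)(x-\xi_j)},\qquad K=[\mu_k(\ell_j)]_{k,j=1}^N,\qquad W(x)=\prod_{k=0}^N(x-x_k).
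\]
With $P(\bxi)=[P(\xi_1),\dots,P(\xi_N)]^\top$, the Lagrange formula gives
\begin{equation}\label{eq:K}
\bmu(P)=K\,P(\bxi),\qquad P\in\mathbb P_{N-1}.
\end{equation}
In particular, for any basis $\{\varphi_j\}$, the histopolation matrix $H_N=[h_k^{-1}\int_{s_k}\varphi_{j-1}\omega\,dx]$ of \cite{GNS1} equals $\diag(\omega(s_k)/h_k)\,K\,[\varphi_{j-1}(\xi_k)]$.

\subsection{The M-matrix factorization}

The polynomial $\ell_k$ is positive and log-concave on $s_k$, because its zeros are real and lie outside $s_k$. Set
\[
d_k=\mu_k(\ell_k),\qquad d\nu_k=d_k^{-1}\ell_k\,d\mu_k .
\]
The identity $\mu_k(Q)=0$ says that the probability measure $\nu_k$ has mean $\xi_k$. Let $\Lambda_k$ be the piecewise linear function on $s_k$ with values $0,1,0$ at $x_{k-1},\xi_k,x_k$, and put
\[
\gamma_k=\int\Lambda_k\,d\nu_k\in(0,1),\qquad c_k=-\frac{W(\xi_k)}{Q'(\xi_k)}>0 .
\]
Finally, let $\overline B$ be the matrix with zero diagonal and
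\begin{equation}\label{eq:Bbar}
\overline B_{kj}=\frac{(x_k-\xi_k)(\xi_k-x_{k-1})}{(\xi_j-x_k)(\xi_j-x_{k-1})}>0,\qquad j\ne k .
\end{equation}

\begin{theorem}\label{thm:fact}
For every weight and every mesh,
\begin{equation}\label{eq:fact}
K=DS(\Id-B)S^{-1},\qquad D=\diag(d_k),\quad S=\diag(Q'(\xi_k)),
\end{equation}
where
\[
0<d_k\le1,\qquad 0\le B_{kj}\le(1-\gamma_k)\overline B_{kj},\qquad \overline Bc\le c .
\]
In particular $Bc\le(1-\min_k\gamma_k)c$, so $B$ has spectral radius less than one and $\Id-B$ is a nonsingular M-matrix.
\end{theorem}

\begin{proof}
For $j\ne k$ we have $Q'(\xi_j)\ell_j=-Q'(\xi_k)\ell_k\phi$ on $s_k$, where
\[
\phi(x)=\frac{x-\xi_k}{\xi_j-x}=\frac{|\xi_j-\xi_k|}{|\xi_j-x|}-1 .
\]
Hence \eqref{eq:fact} holds with $B_{kk}=0$ and $B_{kj}=\int\phi\,d\nu_k$. The function $\phi$ is convex on $s_k$ and vanishes at the mean of $\nu_k$. Jensen's inequality gives $B_{kj}\ge0$.

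By convexity, $\phi$ lies below its piecewise linear interpolant at $x_{k-1},\xi_k,x_k$. Therefore
\[
B_{kj}\le t_-\phi(x_{k-1})+t_+\phi(x_k),
\]
where $t_\pm$ are the $\nu_k$-integrals of the hat functions at the two endpoints. The interpolation reproduces affine functions, so
\[
t_-+t_+=1-\gamma_k,\qquad t_-(\xi_k-x_{k-1})=t_+(x_k-\xi_k).
\]
Solving for $t_\pm$ and substituting, we get $B_{kj}\le(1-\gamma_k)\overline B_{kj}$.

Next, the function
\[
\frac{W(x)}{Q(x)}=x+\mathrm{const}-\sum_{j=1}^N\frac{c_j}{x-\xi_j}
\]
vanishes at $x_{k-1}$ and at $x_k$. Taking its divided difference at these points, we find
\[
0=1+\sum_{j=1}^N\frac{c_j}{(x_k-\xi_j)(x_{k-1}-\xi_j)} .
\]
This is the identity $c_k=(x_k-\xi_k)(\xi_k-x_{k-1})+(\overline Bc)_k$, which gives $\overline Bc\le c$.

Finally, Jensen's inequality for the convex function $t\log t$ and for the concave function $\log\ell_k$ yields
\[
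\log d_k\le d_k^{-1}\mu_k(\ell_k\log\ell_k)=\int\log\ell_k\,d\nu_k\le\log\ell_k(\xi_k)=0 . \qedhere
\]
\end{proof}

The next consequence allows us to pass from a bound for $K^{-1}$ to a bound for $K$.

\begin{corollary}\label{cor:dom}
For every weight and every mesh, $|K|\le|K^{-1}|$. Moreover, $\|K\|\le\|K^{-1}\|$ in the operator norm induced by any of the norms $\|\cdot\|_{p,u}$.
\end{corollary}

\begin{proof}
Since $(\Id-B)^{-1}=\sum_{n\ge0}B^n\ge\Id+B$ and $d_k\le1$,
\[
|K|=D|S|(\Id+B)|S|^{-1}\le|S|(\Id-B)^{-1}|S|^{-1}D^{-1}=|K^{-1}| .
\]
The matrices $K^{-1}$ and $|K^{-1}|$ are conjugate by the diagonal sign matrix $S|S|^{-1}$, which is an isometry. Hence they have the same norm.
\end{proof}

\section{Doubling weights and basic tools}\label{sec3}

A weight $u$ is \emph{doubling} with constant $L$ if $u(2J\cap[-1,1])\le Lu(J)$ for every interval $J\subset[-1,1]$, where $2J$ is the concentric interval of twice the length. From now on $1<p<\infty$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $p$, on the doubling constants, and on the bounds assumed in the statement under consideration. They never depend on $N$.

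\subsection{Polynomial estimates}

Let $\vartheta(x,y)=|\arccos x-\arccos y|$, and let $\vartheta(J)$ be the length of an interval in this metric. For intervals $J\subset J'$ we have
\[
\left(\frac{\vartheta(J)}{\vartheta(J')}\right)^2\lesssim\frac{|J|}{|J'|}\lesssim\frac{\vartheta(J)}{\vartheta(J')} .
\]
If $u$ is doubling, iterating the definition gives exponents $\sigma,\tau>0$ such that
\begin{equation}\label{eq:doub}
\left(\frac{|J|}{|J'|}\right)^\sigma\lesssim\frac{u(J)}{u(J')}\lesssim\left(\frac{|J|}{|J'|}\right)^\tau,\qquad
\int_{-1}^1\left(1+\frac{\dist(x,J)}{|J|}\right)^{-m}u\,dx\lesssim u(J)
\end{equation}
for any fixed $m>\sigma$. We take $\sigma$ so large that \eqref{eq:doub} also holds with lengths and distances measured by $\vartheta$, and we fix an integer $m>\sigma$.

Let $I_1,\dots,I_N$ be the cells of the Chebyshev mesh $-\cos(k\pi/N)$. For a polynomial $P$ we put
\[
P^\sharp(x)=|P(x)|+N^{-1}\sqrt{1-x^2}\,|P'(x)| .
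\]

\begin{lemma}\label{lem:PP}
If $u$ is doubling, then
\[
\sum_{i=1}^Nu(I_i)\max_{I_i}\,(P^\sharp)^p\lesssim\|P\|_{p,u}^p,\qquad P\in\mathbb P_N .
\]
\end{lemma}

\begin{proof}
The weight $U(\theta)=u(\cos\theta)|\sin\theta|$ is doubling on the circle. Let $U_N(\theta)=N\int_{\theta-1/N}^{\theta+1/N}U$. Mastroianni and Totik \cite[Ths.~3.1 and 4.1]{MT} proved that trigonometric polynomials $T$ of degree at most $N$ satisfy
\[
\int|T|^pU_N\asymp\int|T|^pU,\qquad\int|T'|^pU\lesssim N^p\int|T|^pU .
\]
On the arc $\arccos I_i$ we have $U_N\asymp Nu(I_i)$, and the maximum of $|T|^p$ is at most a constant times $N\int_{\arccos I_i}(|T|^p+|T'/N|^p)$. We apply these estimates to $T=P(\cos\theta)$ and to $T'/N$, and we sum over $i$.
\end{proof}

For every $y\in[-1,1]$ there is $F_y\in\mathbb P_{N-1}$ with
\begin{equation}\label{eq:needle}
F_y(y)=1,\qquad 0\le F_y(x)\lesssim(1+N\vartheta(x,y))^{-m}.
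\end{equation}
Indeed, let $n=\lceil N/m\rceil$ and $T(\theta)=(\sin(n\theta/2)/(n\sin(\theta/2)))^{2m}$. It suffices to normalize the even trigonometric polynomial $T(\theta-\arccos y)+T(\theta+\arccos y)$.

We say that a mesh is \emph{of Chebyshev type} if $\vartheta(s_k)\asymp1/N$ for all $k$. Let $\rho_{kj}$ be the length of the smallest interval containing $s_k\cup s_j$, and let $\langle n\rangle=1+|n|$. On a mesh of Chebyshev type, $h_k\asymp N^{-2}\min\{k,N+1-k\}$. Summing these lengths, we obtain
\begin{equation}\label{eq:cheb}
h_k\asymp h_{k+1},\qquad\langle k-j\rangle h_k\lesssim\rho_{kj}\lesssim\langle k-j\rangle^2h_k .
\end{equation}

\subsection{Muckenhoupt weights and nonnegative matrices}

For a weight $v$ let $v^*=v^{-1/(p-1)}$, and define
\[
[v]_{A_p}=\sup_J|J|^{-p}\,v(J)\,v^*(J)^{p-1},
\]
where $J$ runs over the subintervals of $[-1,1]$. H\"older's inequality gives $|J|^p\le v(J)v^*(J)^{p-1}$, and hence
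\begin{equation}\label{eq:Apgrowth}
v(J')\le[v]_{A_p}\,(|J'|/|J|)^p\,v(J),\qquad J\subset J' .
\end{equation}
We extend functions by zero outside $[-1,1]$. The Hardy--Littlewood maximal operator $\mathcal M$ and the maximal Hilbert transform
\[
\mathcal Tf(z)=\sup_{\eta>0}\left|\int_{|t-z|>\eta}\frac{f(t)}{z-t}\,dt\right|
\]
are bounded on $L^p(v)$, with norms controlled by $p$ and $[v]_{A_p}$ \cite{Muc,HMW}. These results are stated on $\mathbb R$, and they apply here after extending $v$ by repeated reflection.

On any mesh, consider the matrices
\[
\Gamma_{kj}=h_k^{1/2}h_j\,\rho_{kj}^{-3/2},\qquad\Gamma^*_{kj}=h_j^{3/2}\rho_{kj}^{-3/2},
\]
which are adjoint to each other for the pairing $\int fg\,dx$. We have $2\rho_{kj}\ge h_k+|z-t|$ for $z\in s_k$ and $t\in s_j$. Thus $\Gamma|f|\lesssim\mathcal Mf$, and in particular $\Gamma$ is bounded in the maximum norm. If $[v]_{A_p}\le A$, then $v^*$ is an $A_{p/(p-1)}$ weight, and by duality
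\begin{equation}\label{eq:Gamma}
\|\Gamma f\|_{p,v}+\|\Gamma^*f\|_{p,v}\lesssim\|f\|_{p,v},\qquad f\in\mathbb R^N .
\end{equation}

The last tool is a spectral invariance lemma in the spirit of Hulanicki \cite{Hul} and Jaffard \cite{Jaf}.

\begin{lemma}\label{lem:wiener}
Let $1\le q\le\infty$, $C_0\ge1$ and $0<\lambda<1$. Let $E\ge0$ be a square matrix such that
\[
\left\|\left[\langle k-j\rangle^{1/2}E_{kj}\right]\right\|_{\ell^q\to\ell^q}\le C_0,\qquad
(E^n)_{kj}\le C_0\lambda^n\langle k-j\rangle^6\quad(n\ge1).
\]
Then $\|(\Id-E)^{-1}\|_{\ell^q\to\ell^q}\le C(q,C_0,\lambda)$.
\end{lemma}

\begin{proof}
Let $a_n\le C_0^n$ be the supremum of $\|E^n\|_{\ell^q\to\ell^q}$ over all such matrices, of all sizes. Choose $b>1$ with $\lambda b^7<1$. The part of $E^n$ where $\langle k-j\rangle\le b^n$ has norm at most $2C_0(\lambda b^7)^n$. Let $E'=[\langle k-j\rangle^{1/2}E_{kj}]$. Since $\langle\cdot\rangle^{1/2}$ is subadditive, the rest of $E^n$ is bounded entrywise by $b^{-n/2}\sum_{i=0}^{n-1}E^iE'E^{n-1-i}$. Therefore
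\[
a_n\le2C_0(\lambda b^7)^n+C_0b^{-n/2}\sum_{i=0}^{n-1}a_ia_{n-1-i}.
\]
The finite number $r=\limsup a_n^{1/n}$ thus satisfies $r\le\max\{\lambda b^7,rb^{-1/2}\}$. This forces $r<1$, and $\sum_na_n$ is the required bound.
\end{proof}

\section{Characterization of stability}\label{sec4}

Throughout this section $\omega$ and $u$ are doubling and the mesh is arbitrary. We compare the stability constants of histopolation and of Lagrange interpolation at the zeros of $Q$,
\[
\kappa_H=\sup_{0\ne P\in\mathbb P_{N-1}}\frac{\|P\|_{p,u}}{\|\bmu(P)\|_{p,u}},\qquad
\kappa_L=\sup_{0\ne P\in\mathbb P_{N-1}}\frac{\|P\|_{p,u}}{\|P(\bxi)\|_{p,u}},
\]
with the $A_p$ constant of the step function $v$ defined by
\begin{equation}\label{eq:v}
v_k=\frac1{h_k}\int_{s_k}|Q|^pu\,dx .
\end{equation}
We parametrize $\mathbb P_{N-1}$ by
\[
P_f(x)=Q(x)\sum_{j=1}^N\frac{h_jf_j}{x-\xi_j},\qquad f\in\mathbb R^N .
\]
Then $P_f(\bxi)=Zf$, where $Z=\diag(h_kQ'(\xi_k))$. We write $g_k=h_k|Q'(\xi_k)|$. In both directions of the proof we shall establish the relation
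\begin{equation}\label{eq:star}
h_kv_k\asymp g_k^p\,u(s_k)\ \text{ for all }k,\qquad\text{that is,}\qquad\|Zf\|_{p,u}\asymp\|f\|_{p,v}.
\end{equation}

\subsection{Necessity of the Muckenhoupt condition}

We begin by showing that stability fixes the size of the cells.

\begin{lemma}\label{lem:reg}
If $\kappa_H\le A$ or $\kappa_L\le A$, then the mesh is of Chebyshev type and
\begin{equation}\label{eq:PP}
\sum_{k=1}^Nu(s_k)\max_{s_k}\,(P^\sharp)^p\lesssim\|P\|_{p,u}^p,\qquad P\in\mathbb P_N .
\end{equation}
\end{lemma}

\begin{proof}
In both cases there are probability measures $\tilde\mu_k$ on $s_k$ such that
\begin{equation}\label{eq:gen}
\|P\|_{p,u}^p\le A^p\sum_ku(s_k)|\tilde\mu_k(P)|^p,\qquad P\in\mathbb P_{N-1}.
\end{equation}
In particular, for each $k$ there is $P\in\mathbb P_{N-1}$ with $\tilde\mu_j(P)=\delta_{jk}$ for all $j$. Then $|P|\ge1$ at some point of $s_k$, which lies in some $I_i$. Lemma~\ref{lem:PP} gives $u(I_i)\lesssim u(s_k)$. If $\vartheta(s_k)\le\pi/N$, then \eqref{eq:doub}, applied in $I_i\cup s_k$, gives $u(s_k)\lesssim(N\vartheta(s_k))^\tau u(I_i)$. Hence $\vartheta(s_k)\gtrsim1/N$.

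Now let $s_k$ have the largest angular length, say $R/N$, and suppose that $R$ is large. Let $y_1,y_2$ divide $s_k$ into three parts of equal angular length. Choose $P=a_1F_{y_1}+a_2F_{y_2}$ with $\tilde\mu_k(P)=0$ and $\max|a_i|=1$, say $|a_1|=1$. By \eqref{eq:needle}, $|P(y_1)|\ge1/2$. Lemma~\ref{lem:PP} and \eqref{eq:doub} then give
\[
\|P\|_{p,u}^p\gtrsim R^{-\sigma}u(s_k).
\]
If $j\ne k$ and $x,x'\in s_j$, then $\vartheta(x',y_i)\ge R/(3N)$ and $\vartheta(x,y_1)\le5\vartheta(x',y_i)$ for $i=1,2$. Therefore
\[
|\tilde\mu_j(P)|\lesssim R^{-m}\left(1+\frac{\vartheta(x,y_1)}{\vartheta(s_k)}\right)^{-m},\qquad x\in s_j .
\]
By \eqref{eq:doub}, the right-hand side of \eqref{eq:gen} is $\lesssim R^{-mp}u(s_k)$. Since $mp>\sigma$, we obtain $R\lesssim1$.

Each $I_i$ now meets a bounded number of cells $s_k$, and $u(s_k)\asymp u(I_i)$ for these cells. Thus \eqref{eq:PP} follows from Lemma~\ref{lem:PP}.
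\end{proof}

\begin{proposition}\label{prop:HL}
If $\kappa_H\le A$, then $\kappa_L\lesssim1$.
\end{proposition}

\begin{proof}
By \eqref{eq:PP}, $\|P(\bxi)\|_{p,u}\lesssim\|P\|_{p,u}\le A\|\bmu(P)\|_{p,u}$. In view of \eqref{eq:K}, this means that $\|K^{-1}\|\lesssim1$. Corollary~\ref{cor:dom} gives $\|K\|\lesssim1$, and hence $\|P\|_{p,u}\le A\|KP(\bxi)\|_{p,u}\lesssim\|P(\bxi)\|_{p,u}$.
\end{proof}

\begin{proposition}\label{prop:LA}
If $\kappa_L\le A$, then $[v]_{A_p}\lesssim1$.
\end{proposition}

\begin{proof}
The mesh is of Chebyshev type, and $\|\ell_k\|_{p,u}^p\lesssim u(s_k)$. For $|j-k|\le1$ we have $|Q|\lesssim g_k|\ell_k|$ on $s_j$, so $h_jv_j\lesssim g_k^pu(s_k)$. On the other hand, \eqref{eq:PP} gives $\ell_k^\sharp\lesssim1$ on $s_k$. Hence $\ell_k\ge1/2$ on a subinterval of $s_k$ with endpoint $\xi_k$ and length $\gtrsim h_k$. On the half of it farther from $\xi_k$ we have $|Q|\gtrsim g_k$. This proves \eqref{eq:star}, and also $v_k\asymp v_{k+1}$.

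Let $J$ be a union of at least two consecutive cells. Since adjacent cells have comparable lengths, some mesh point splits $J$ into intervals $J_1,J_2$ with $|J_1|\asymp|J_2|$. Take $f=v^*$ on $J_1$ and $f=0$ elsewhere. On $J_2$ all terms in $P_f$ have the same sign, so $|P_f|\ge|Q|\,v^*(J_1)/|J|$ there. By \eqref{eq:star},
\[
v(J_2)\left(\frac{v^*(J_1)}{|J|}\right)^p\le\|P_f\|_{p,u}^p\lesssim\|f\|_{p,v}^p=v^*(J_1).
\]
Together with H\"older's inequality, this gives
\[
v(J_2)v^*(J_1)^{p-1}\lesssim|J|^p\lesssim v(J_2)v^*(J_2)^{p-1}.
\]
The same holds with $J_1$ and $J_2$ exchanged. It follows that $v^*(J_1)\asymp v^*(J_2)$, and then that $v(J)v^*(J)^{p-1}\lesssim|J|^p$.

Finally, let $J$ be any interval. If it meets the interiors of at most two cells, then $v$ is comparable to a constant on $J$. Otherwise $J$ is contained in a union of consecutive cells of length $\lesssim|J|$.
\end{proof}

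\subsection{Sufficiency of the Muckenhoupt condition}

The $A_p$ condition contains no explicit information on the mesh or on the points $\xi_k$. The next lemma extracts this information by log-concavity.

\begin{lemma}\label{lem:local}
If $[v]_{A_p}\le A$, then \eqref{eq:star} holds and, for all $k$,
\begin{itemize}
\item[(a)] $h_j\asymp h_k$ for $|j-k|=1$, and $x_k-\xi_k\asymp\xi_k-x_{k-1}\asymp h_k$;
\item[(b)] $|x-\xi_j|\asymp\rho_{kj}$ for $x\in s_k$ and $j\ne k$;
\item[(c)] $\ell_k\lesssim1$ on $s_k$, $\ d_k\asymp1$, $\ \gamma_k\gtrsim1$, and $|Q(x_k)|\asymp g_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Testing the $A_p$ condition on small intervals centred at the mesh points, we get $v_j\asymp v_k$ for $|j-k|=1$. Fix $k$ and write
\[
|Q|=\Pi\,r,\qquad\Pi(x)=\prod_{|j-k|\le1}|x-\xi_j|,
\]
where indices outside $\{1,\dots,N\}$ are omitted. The function $r$ is positive and log-concave on the union of $s_k$ and its neighbours. The lemma is unchanged if $Q$ is multiplied by a constant, so we assume that $\max_{s_k}r=r(y)=1$, with $y\in s_k$. Set
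\[
b_j=\max_{x\in s_k}|x-\xi_j|\ge\frac{h_k}2,\qquad b=\prod_{|j-k|\le1}b_j,\qquad\delta(x)=\frac{\dist(x,s_k)}{h_k}.
\]
We use two elementary estimates. The first is
\begin{equation}\label{eq:Piup}
\Pi(x)\lesssim b\,\min\{1,h_j/h_k\}\,(1+\delta(x))^3,\qquad x\in s_j,\quad j=k\pm1 .
\end{equation}
It follows from $|x-\xi_i|\le b_i(1+2\delta(x))$ and $|x-\xi_j|\le h_j\le2b_jh_j/h_k$. For the second, let $J\subset s_k$ be an interval of length $\epsilon h_k$. Its second or its fourth fifth is at distance at least $|J|/10$ from $x_{k-1}$, $\xi_k$ and $x_k$. On that fifth $\Pi\ge(\epsilon/10)^3b$, and therefore
\begin{equation}\label{eq:Pilow}
\int_J\Pi^pu\,dx\gtrsim\epsilon^{3p+\sigma}\,b^pu(s_k).
\end{equation}

\emph{Step 1: the size of $v_k$.} If $k=1$ or $k=N$, then $r$ is monotone on $s_k$, and we take $y=-1$ or $y=1$, respectively. In every case, an endpoint of $s_k$ farthest from $y$ is an interior mesh point. After a reflection we may assume that $k<N$ and $x_k-y\ge h_k/2$. Write $r(x_k)=e^{-t}$. By log-concavity,
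\[
r\ge e^{-1}\ \text{ on }\Big[y,\,y+\frac{h_k}{2+2t}\Big],\qquad r\le e^{-t(1+\delta)}\ \text{ on }s_{k+1}.
\]
From \eqref{eq:Pilow} we get $h_kv_k\gtrsim(1+t)^{-3p-\sigma}b^pu(s_k)$. If $t\ge1$, then \eqref{eq:Piup} and \eqref{eq:doub} give
\[
h_{k+1}v_{k+1}\lesssim e^{-pt}\,\frac{h_{k+1}}{h_k}\,b^p\int_{-1}^1(1+\delta)^{3p}e^{-p\delta}u\,dx\lesssim e^{-pt}\,\frac{h_{k+1}}{h_k}\,b^pu(s_k).
\]
Since $v_k\lesssim v_{k+1}$, we conclude that $t\lesssim1$. As $|Q|\le b$ on $s_k$, it follows that
\begin{equation}\label{eq:vb}
h_kv_k\asymp b^pu(s_k).
\end{equation}

\emph{Step 2: adjacent cells.} We have $r\le1$ on $s_{k+1}$. Log-concavity also gives $r\le e^{3t}\lesssim1$ at the points of $s_{k-1}$ where $\delta\le1$. If $j=k\pm1$ and $h_j\le h_k$, then \eqref{eq:Piup} and \eqref{eq:vb} yield $h_jv_j\lesssim(h_j/h_k)^ph_kv_k$. Since $p>1$ and $v_j\asymp v_k$, we get $h_j\gtrsim h_k$. This holds for every $k$, so adjacent cells have comparable lengths.

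\emph{Step 3: $r\asymp1$ on $s_k$.} Suppose that $r(x_{k-1})=e^{-t'}<1$. Then $k>1$, and $r\le e^{-t'}$ on $s_{k-1}$. By \eqref{eq:Piup}, \eqref{eq:vb} and Step~2, $v_{k-1}\lesssim e^{-pt'}v_k$, so $t'\lesssim1$. Thus $r\gtrsim1$ at both endpoints of $s_k$, and hence on all of $s_k$.

\emph{Step 4: conclusion.} The function $|Q'(\xi_k)|\ell_k=|Q|/|x-\xi_k|$ is $\lesssim b/h_k$ on $s_k$, and it is $\asymp b/h_k$ on the middle third $s_k^\circ$. Since $\omega$ is doubling,
\begin{equation}\label{eq:third}
\mu_k(s_k^\circ)\gtrsim1 .
\end{equation}
Hence $\nu_k(s_k^\circ)\gtrsim1$ and $d_kg_k\asymp b$. Also $g_k\lesssim b$ and $d_k\le1$, so $g_k\asymp b$, $d_k\asymp1$ and $\ell_k\lesssim1$ on $s_k$. Now \eqref{eq:vb} becomes \eqref{eq:star}.

The mean $\xi_k$ of $\nu_k$ is at distance at least $\nu_k(s_k^\circ)h_k/3$ from both endpoints of $s_k$, which completes (a). Moreover $\Lambda_k\ge1/3$ on $s_k^\circ$, so $\gamma_k\gtrsim1$. By (a), all factors of $\Pi(x_k)$ and of $b$ are comparable to $h_k$, so $|Q(x_k)|\asymp g_k$. Finally, (a) gives $|x-\xi_j|\gtrsim\dist(s_k,s_j)+h_j\gtrsim h_k$ for $x\in s_k$ and $j\ne k$, which proves (b).
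\end{proof}

\begin{proposition}\label{prop:AL}
If $[v]_{A_p}\le A$, then $\kappa_L\lesssim1$.
\end{proposition}

\begin{proof}
Let $x,z\in s_k$. If $|j-k|\ge2$, then $|z-t|\asymp|x-\xi_j|\asymp\rho_{kj}$ for $t\in s_j$, by Lemma~\ref{lem:local}. Therefore
\[
\left|\frac{h_j}{x-\xi_j}-\int_{s_j}\frac{dt}{z-t}\right|\lesssim\frac{h_j(h_k+h_j)}{\rho_{kj}^2}\le\Gamma_{kj}+\Gamma^*_{kj}.
\]
We compare $\sum_{j\ne k}h_jf_j/(x-\xi_j)$ with the Hilbert integral of $f$ at $z$, truncated at $\eta=\min_{|j-k|\le1}h_j$. The cells with $|j-k|\le1$ contribute $\lesssim(\Gamma|f|)_k$ to each of them. It follows that
\[
\Phi_k:=\max_{x\in s_k}\Big|\sum_{j\ne k}\frac{h_jf_j}{x-\xi_j}\Big|\lesssim\mathcal Tf(z)+(\Gamma|f|)_k+(\Gamma^*|f|)_k,\qquad z\in s_k .
\]
Hence $\|\Phi\|_{p,v}\lesssim\|f\|_{p,v}$. On $s_k$ we have $|P_f|\lesssim|P_f(\xi_k)|+|Q|\Phi_k$, because $\ell_k\lesssim1$ there. Using \eqref{eq:v} and \eqref{eq:star}, we obtain
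\[
\|P_f\|_{p,u}\lesssim\|P_f(\bxi)\|_{p,u}+\|\Phi\|_{p,v}\lesssim\|P_f(\bxi)\|_{p,u}. \qedhere
\]
\end{proof}

It remains to invert the M-matrix uniformly. Put $\widetilde B_{kj}=B_{kj}h_j/h_k$. By \eqref{eq:K} and \eqref{eq:fact},
\begin{equation}\label{eq:muPf}
\bmu(P_f)=DZ(\Id-\widetilde B)f .
\end{equation}

\begin{proposition}\label{prop:AH}
If $[v]_{A_p}\le A$, then $(\Id-\widetilde B)^{-1}$ has norm $\lesssim1$, both for $\|\cdot\|_{p,v}$ and for the maximum norm. Consequently $\kappa_H\lesssim1$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:AL} and Lemma~\ref{lem:reg}, the mesh satisfies \eqref{eq:cheb}. By \eqref{eq:Bbar} and Lemma~\ref{lem:local}, $\overline B_{kj}\asymp h_k^2/\rho_{kj}^2$ for $j\ne k$. Hence
\begin{equation}\label{eq:B1}
0\le\widetilde B_{kj}\lesssim\frac{h_kh_j}{\rho_{kj}^2}\lesssim\langle k-j\rangle^{-1/2}\,\Gamma_{kj}.
\end{equation}
Since $\gamma_k\gtrsim1$, Theorem~\ref{thm:fact} gives $Bc\le\lambda c$, where $\lambda<1$ depends only on $p$, $A$ and the doubling constants. Thus $(B^n)_{kj}\le\lambda^nc_k/c_j$. The inequality $\overline Bc\le c$ gives $c_k/c_j\le1/\overline B_{jk}\lesssim\rho_{kj}^2/h_j^2$ for $j\ne k$. Therefore, for all $k$ and $j$,
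\begin{equation}\label{eq:B2}
(\widetilde B^n)_{kj}\lesssim\lambda^n\frac{\rho_{kj}^2}{h_kh_j}\lesssim\lambda^n\langle k-j\rangle^4 .
\end{equation}
Lemma~\ref{lem:wiener}, with $q=\infty$ and $E=\widetilde B$, gives the bound in the maximum norm.

Now let $a_k=v(s_k)^{1/p}$ and $E_{kj}=a_k\widetilde B_{kj}/a_j$. By \eqref{eq:Apgrowth} and \eqref{eq:cheb}, $a_k/a_j\lesssim\rho_{kj}/h_j\lesssim\langle k-j\rangle^2$. Hence \eqref{eq:Gamma}, \eqref{eq:B1} and \eqref{eq:B2} give the hypotheses of Lemma~\ref{lem:wiener} with $q=p$. This is the bound for $\|\cdot\|_{p,v}$.

Finally, by Proposition~\ref{prop:AL}, \eqref{eq:star}, \eqref{eq:muPf} and $d_k\asymp1$,
\[
\|P_f\|_{p,u}\lesssim\|f\|_{p,v}\lesssim\|(\Id-\widetilde B)f\|_{p,v}\asymp\|\bmu(P_f)\|_{p,u}. \qedhere
\]
\end{proof}

\subsection{The stability theorem}

\begin{theorem}\label{thm:main}
Let $1<p<\infty$, let $\omega$ and $u$ be doubling weights with constant $L$, and let $X_N$ be any mesh. If one of the numbers
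\[
\kappa_H,\qquad\kappa_L,\qquad[v]_{A_p}
\]
is at most $A$, then all three are at most $C(p,L,A)$. In this case the mesh is of Chebyshev type and
\[
\|\bmu(P)\|_{p,u}\asymp\|P\|_{p,u}\asymp\|P(\bxi)\|_{p,u},\qquad P\in\mathbb P_{N-1},
\]
with constants depending only on $p$, $L$ and $A$.
\end{theorem}

\begin{proof}
The first assertion follows from Propositions~\ref{prop:HL}, \ref{prop:LA} and \ref{prop:AH}. The rest then follows from Lemma~\ref{lem:reg}.
\end{proof}

Let $\mathcal P_Nf\in\mathbb P_{N-1}$ be the histopolant of $f$, defined by $\bmu(\mathcal P_Nf)=\bmu(f)$. From now on $\varphi_0,\varphi_1,\dots$ are the orthonormal polynomials of $\omega$. The normalized histopolation matrix is
\[
\widehat H_N=\left[\omega(s_k)^{-1/2}\int_{s_k}\varphi_{j-1}\,\omega\,dx\right]_{k,j=1}^N .
\]

\begin{corollary}\label{cor:conv}
Let $u=\omega$ be doubling, let $1<p<\infty$, and let $\{X_N\}_N$ be a sequence of meshes with step functions $v^{(N)}$ given by \eqref{eq:v}. Then $\mathcal P_Nf\to f$ in $L^p(\omega)$ for every $f\in L^p(\omega)$ if and only if $\sup_N[v^{(N)}]_{A_p}<\infty$. For $p=2$, this is also equivalent to the boundedness of the spectral condition numbers of $\widehat H_N$.
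\end{corollary}

\begin{proof}
Averaging is a contraction on $L^p(\omega)$ which fixes the step functions on the mesh. Hence the projection $\mathcal P_N$ has norm $\kappa_H$. The first claim follows from Theorem~\ref{thm:main}, the uniform boundedness principle and the density of polynomials. For $p=2$, the largest singular value of $\widehat H_N$ is $1$, attained on constants, and the smallest is $1/\kappa_H$.
\end{proof}

\begin{remark}
The doubling property of $\omega$ was used only in \eqref{eq:third}. Some condition of this kind is needed. On the Chebyshev mesh, take $u=1$, and let $\omega(\cos\theta)\sin\theta$ be the restriction of an even $\pi/N$-periodic function. Then $Q$ is a multiple of the Chebyshev polynomial $T_N$, so $[v]_{A_p}\le C(p)$. If $\omega$ concentrates at the mesh points, then $\mu_k(T_{N-1})$ tends to $\sin(\pi/(2N))\,T_{N-1}(\xi_k)$. Hence $\kappa_H$ is at least of order $N$ for such weights.
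\end{remark}

\section{Construction of stable meshes}\label{sec5}

\subsection{General doubling weights}

The first construction uses weighted primitives of orthogonal polynomials, which were employed in \cite{GNS1} to factorize $H_N$ in the Jacobi case.

\begin{theorem}\label{thm:gauss}
Let $\omega$ be doubling with constant $L$. The function
\[
\psi(x)=\int_{-1}^x\varphi_N(t)\,\omega(t)\,dt
\]
has exactly $N+1$ zeros in $[-1,1]$, including $\pm1$. On the mesh formed by these zeros, the spectral condition number of $\widehat H_N$ is at most $C(L)$.
\end{theorem}

\begin{proof}
We have $\psi(\pm1)=0$, and integration by parts gives $\int\psi R\,dx=0$ for all $R\in\mathbb P_{N-2}$. Hence $\psi$ has at least $N-1$ sign changes in $(-1,1)$. Between any two zeros of $\psi$ there is a zero of $\varphi_N$. So $\psi$ has exactly $N+1$ zeros $x_0,\dots,x_N$, and it changes sign at the interior ones. On this mesh $Q$ is a multiple of $\varphi_N$, and the $\xi_k$ are the Gauss nodes.

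Take $p=2$ and $u=\omega$. Gauss quadrature gives
\[
\|P\|_{2,\omega}^2=\sum_kw_kP(\xi_k)^2\quad(P\in\mathbb P_{N-1}),\qquad w_k=\|\ell_k\|_{2,\omega}^2 .
\]
Fix $k$ and let $I_i$ contain $\xi_k$. Choosing $P=F_{\xi_k}$, we find $w_k\lesssim\omega(I_i)$ by \eqref{eq:needle} and \eqref{eq:doub}. We shall prove that $h_k\gtrsim|I_i|$. This implies $w_k\lesssim\omega(s_k)$, so that $\kappa_L\lesssim1$. Theorem~\ref{thm:main} then bounds the condition number $\kappa_H$.

By Lemma~\ref{lem:PP}, $\ell_k^\sharp\lesssim1$ on $I_i$ and on the adjacent Chebyshev cells. Hence there is $\eta\asymp|I_i|$, $\eta\le1$, such that $|\ell_k-1|\le1/2$ at all points of $[-1,1]$ within distance $2\eta$ of $\xi_k$. Let
\[
V=[-1,1]\cap[\xi_k-\eta,\xi_k+\eta],\qquad
R(x)=\prod_{\substack{1\le j\le N-1\\ j\ne k-1,\,k}}(x-x_j)\in\mathbb P_{N-2}.
\]
On each side of $\xi_k$ the zeros of $\ell_k$ and $R$ alternate, starting with a zero of $\ell_k$. They are all at distance at least $\eta$ from $V$. Estimating two alternating sums, we get $|R'/R-\ell_k'/\ell_k|\le2/\eta$ on $V$. Thus $\max_V|R|\lesssim\min_V|R|$.

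The function $\psi R$ has zero integral, and its sign on $s_k$ is opposite to its sign elsewhere. Therefore
\begin{equation}\label{eq:half}
\int_{s_k}|\psi R|\,dx=\int_{[-1,1]\setminus s_k}|\psi R|\,dx .
\end{equation}
Suppose that $\epsilon=h_k/\eta\le1/4$, and put $M=|\varphi_N'(\xi_k)|\,\eta\,\omega(V)$. On $V$ we have $|\varphi_N(x)|\asymp|\varphi_N'(\xi_k)||x-\xi_k|$, so $|\psi|\lesssim\epsilon M$ on $s_k$. By symmetry we may assume that $\xi_k+\eta\le1$. For $\xi_k+\eta/2\le x\le\xi_k+\eta$, the doubling property gives
\[
|\psi(x)|=\int_{x_k}^x|\varphi_N|\,\omega\,dt\ge\int_{\xi_k+\eta/4}^{\xi_k+\eta/2}|\varphi_N|\,\omega\,dt\gtrsim M .
\]
Now \eqref{eq:half} yields $\eta M\lesssim\epsilon^2\eta M$. Hence $\epsilon\gtrsim1$, as required.
\end{proof}

For other exponents and norms we choose the mesh so that $v$ is constant. The related idea of describing complete interpolating sequences by the amplitudes of their generating function appears in \cite{Sem}.

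\begin{theorem}\label{thm:equi}
Let $1<p<\infty$, and let $\omega$ and $u$ be doubling with constant $L$. For every $N$ there is a mesh with $v_1=\dots=v_N$. On this mesh $\kappa_H\le C(p,L)$.
\end{theorem}

\begin{proof}
The coefficients of $Q$ solve a nonsingular linear system. Hence the $v_k$ are continuous functions of $(h_1,\dots,h_N)$ as long as all $h_k>0$. Since $|Q|\le2^{N-1}h_k$ on $s_k$, we have
\[
v_k\le2^{p(N-1)}\,u([-1,1])\,h_k^{p-1}.
\]
On the other hand, $2\max_jv_j\ge\|Q\|_{p,u}^p$. The latter has a positive lower bound independent of the mesh, because $Q$ is monic of degree $N$. So there is $0<\eta<2/N$ such that $h_k=\eta$ implies $v_k<\max_jv_j$.

The closed sets $\{v_k=\max_jv_j\}$ cover the simplex $\{h_j\ge\eta\text{ for all }j,\ \sum_jh_j=2\}$, and the $k$-th set misses the facet $h_k=\eta$. By the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}, the sets of such a cover have a common point. At this point $[v]_{A_p}=1$, and Theorem~\ref{thm:main} applies.
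\end{proof}

\begin{corollary}\label{cor:leb}
If $\omega$ is doubling with constant $L$, then for every $N\ge2$ there is a mesh on which
\[
\|\mathcal P_NF\|_\infty\le C(L)\log N\,\|F\|_\infty,\qquad F\in C[-1,1].
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:equi} with $p=2$ and $u=1$. By \eqref{eq:star}, all $g_k$ are comparable to $g_1$. Write $\mathcal P_NF=P_f$. Then \eqref{eq:muPf} and Proposition~\ref{prop:AH} give $g_1\|f\|_\infty\lesssim\|F\|_\infty$. For $x\in s_k$, Lemma~\ref{lem:local} gives
\[
|P_f(x)|\lesssim g_1\|f\|_\infty\sum_j\frac{h_j}{\rho_{kj}}\lesssim\|F\|_\infty\int_{-1}^1\frac{dt}{h_k+|x-t|}.
\]
Since $h_k\gtrsim N^{-2}$, the integral is $\lesssim\log N$.
\end{proof}

This order is optimal, since every projection of $C[-1,1]$ onto $\mathbb P_{N-1}$ has norm at least a constant times $\log N$ \cite[Ch.~6]{Che}.

\subsection{Jacobi weights}

Let $\omega_{\alpha,\beta}(x)=(1-x)^\alpha(1+x)^\beta$, with $\alpha,\beta>-1$. In this subsection constants may also depend on the Jacobi parameters. We express the criterion through the numbers
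\[
z_k=|W'(x_k)|=\prod_{j\ne k}|x_k-x_j|,\qquad k=0,\dots,N .
\]

\begin{theorem}\label{thm:jacobi}
Let $\omega=\omega_{\alpha,\beta}$, let $u$ be doubling, and let $1<p<\infty$. Along a sequence of meshes, $\kappa_H$ is bounded if and only if the meshes are uniformly of Chebyshev type and the step functions
\[
\tilde v_k=z_k^p\,u(s_k)/h_k,\qquad k=1,\dots,N,
\]
have bounded $A_p$ constants. In particular, for fixed $u$ and $p$, stability does not depend on $\alpha$ and $\beta$.
\end{theorem}

\begin{proof}
We may assume that $N\ge4$. The function $\omega W$ vanishes at all mesh points. Hence the polynomial
\[
\widehat Q=\frac{(\omega W)'}{\omega}=W'+\Big(\frac\alpha{x-1}+\frac\beta{x+1}\Big)W
\]
has zero cell averages, and it equals $(N+1+\alpha+\beta)Q$. We have $|\widehat Q(x_k)|=z_k$ at the interior points, while $|\widehat Q(1)|=(1+\alpha)z_N$ and $|\widehat Q(-1)|=(1+\beta)z_0$. If $\kappa_H$ is bounded, then Theorem~\ref{thm:main} and Lemma~\ref{lem:local} show that the meshes are of Chebyshev type and that
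\begin{equation}\label{eq:vv}
\tilde v\asymp(N+1+\alpha+\beta)^p\,v .
\end{equation}
This proves the necessity. For the converse it is enough to derive \eqref{eq:vv} from the two stated conditions.

These conditions give $z_k\asymp z_{k+1}$ for $1\le k<N$. Fix $k$, let $Y=\{k-2,\dots,k+1\}\cap\{0,\dots,N\}$, and set
\[
\phi(x)=\sum_{j\notin Y}\log|x-x_j| .
\]
This function is concave on the union of $s_k$ and its neighbours. It is decreasing if $k=1$ and increasing if $k=N$. Moreover $e^{\phi(x_j)}\asymp z_jh_k^{1-\#Y}$ for $j\in Y$. For $k=1$ we obtain
\[
0\le\phi(x_0)-\phi(x_1)\le\frac{h_1}{h_2}\big(\phi(x_1)-\phi(x_2)\big)\lesssim1,
\]
so $z_0\asymp z_1$ as well. Thus, for every $k$, the values $\phi(x_j)$ with $j\in Y$ differ by $O(1)$. Comparing $\phi'$ with the chord slopes on the neighbouring cells, and using monotonicity if $k=1$ or $k=N$, we get $|\phi'|\lesssim1/h_k$ on $s_k$.

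It follows that $|W'|\lesssim z_k$ on $s_k$. Since $W$ vanishes at the endpoints of $s_k$, also $|W(x)|\lesssim z_k(1-|x|)$ there. Hence $|\widehat Q|\lesssim z_k$ on $s_k$. In the other direction, $|\widehat Q|/|x-\xi_k|$ is log-concave on $s_k$ and is $\gtrsim z_k/h_k$ at both endpoints, hence on all of $s_k$. So $|\widehat Q|\gtrsim z_k$ on the first or on the last quarter of $s_k$. This proves \eqref{eq:vv}.
\end{proof}

For $a,b>-1$, let $X_N^{(a,b)}$ be the Gauss--Lobatto mesh formed by the zeros of $(1-x^2)P_{N-1}^{(a+1,b+1)}(x)$. The Chebyshev mesh is $X_N^{(-1/2,-1/2)}$.

\begin{corollary}\label{cor:lobatto}
Let $\omega$ be any Jacobi weight, let $u=\omega_{\alpha',\beta'}$ with $\alpha',\beta'>-1$, and let $1<p<\infty$. Then $\kappa_H$ is bounded on the meshes $X_N^{(a,b)}$ if and only if both numbers
\[
e_+=\alpha'-\frac{p(2a+1)}4,\qquad e_-=\beta'-\frac{p(2b+1)}4
\]
belong to $(-1,p-1)$.
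\end{corollary}

\begin{proof}
By Rodrigues' formula, $X_N^{(a,b)}$ is the mesh of Theorem~\ref{thm:gauss} for the weight $\omega_{a,b}$. So it is of Chebyshev type. By \cite[Th.~8.9.1]{Sze}, the derivative of $P_{N-1}^{(a+1,b+1)}$ at its $j$-th largest zero has modulus $\asymp j^{-a-5/2}N^{a+3}$, provided this zero is nonnegative. Also $P_{N-1}^{(a+1,b+1)}(1)\asymp N^{a+1}$. Together with the symmetric estimates, these show that $\tilde v$ is comparable, up to a factor depending only on $N$, to
\[
(1-x+N^{-2})^{e_+}(1+x+N^{-2})^{e_-}.
\]
These weights have bounded $A_p$ constants exactly when $-1<e_\pm<p-1$.
\end{proof}

For example, on the Chebyshev mesh the matrices $\widehat H_N$ of $\omega_{\alpha,\beta}$ are uniformly well conditioned if and only if $\alpha,\beta<1$. For $1<p<\infty$, unweighted histopolation on $X_N^{(0,0)}$ converges in $L^p$ for every $f\in L^p$ if and only if $p<4$.

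We end with the inverse inequality asked for in \cite{GNS1}. For $\alpha,\beta>-1/2$, let $H_N$ be the histopolation matrix of $\omega_{\alpha,\beta}$ in the basis $\{P_j^{(\alpha,\beta)}\}$. Let $\widetilde G_N$ be the Gram matrix of this basis for the weight $\omega_{\alpha,\beta}^2$, and let $D_h=\diag(h_k)$. It is shown in \cite[Sec.~4.2]{GNS1} that $H_N^\top D_hH_N\preceq\widetilde G_N$ on every mesh, where $\preceq$ is the order of quadratic forms.

\begin{corollary}
Let $\alpha,\beta>-1/2$. Along a sequence of meshes, the reverse inequality
\[
\widetilde G_N\preceq C\,H_N^\top D_hH_N
\]
holds with $C$ independent of $N$ if and only if the conditions of Theorem~\ref{thm:jacobi} hold for $p=2$ and $u=\omega_{2\alpha,2\beta}$. On $X_N^{(a,b)}$ this happens if and only if
\[
\left|2\alpha-a-\tfrac12\right|<1,\qquad\left|2\beta-b-\tfrac12\right|<1 .
\]
In particular, it always holds on $X_N^{(2\alpha,2\beta)}$.
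\end{corollary}

\begin{proof}
Let $\omega=\omega_{\alpha,\beta}$ and $u=\omega^2$. Since $2\alpha,2\beta>-1$, we have $\omega(J)^2/|J|\asymp u(J)$ for all intervals $J$. If $y$ is the coefficient vector of $P$, then $y^\top\widetilde G_Ny=\|P\|_{2,u}^2$ and
\[
y^\top H_N^\top D_hH_Ny=\sum_k\frac{\omega(s_k)^2}{h_k}\,\mu_k(P)^2\asymp\|\bmu(P)\|_{2,u}^2 .
\]
Now apply Theorem~\ref{thm:jacobi} and Corollary~\ref{cor:lobatto}.
\end{proof}

\section{Conclusions and Future Work}\label{sec6}

Weighted histopolation on a partition factors exactly through Lagrange interpolation at the zeros of the polynomial $Q$, and the remaining factor is a diagonally scaled M-matrix. For doubling weights and $1<p<\infty$, the two processes are stable on the same meshes, and a single $A_p$ condition describes these meshes. Stable meshes exist for every such weight and exponent.

Some questions are not settled here. The constant in Theorem~\ref{thm:main} is not explicit, and the sharp dependence of $\kappa_H$ on $[v]_{A_p}$ would give growth rates on unstable meshes. The factorization and the two mesh constructions make sense for every weight, but we do not know which non-doubling weights admit stable meshes. Finally, our proofs rely on the ordering of the cells, and general partitions in several variables require a different approach.

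\end{document}
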